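# Gen-Oja on One Time Scale: Convergence at Both Extremes, Failure in Between

Claude

*Autonomous unpublished manuscript*

**Abstract.** Gen-Oja estimates a principal generalized eigenvector by coupling a fast least-squares iterate to a slow Oja iterate. We ask what it does when its two step sizes are proportional, and find that the answer is not monotone in their ratio. The principal eigenvector is locally stable at every ratio. Convergence is global and almost sure when the ratio is small and, for positive definite pairs, also when it is large, so that the two iterates exchange roles. At intermediate ratios the algorithm can fail. We construct a positive definite pair on which, with probability arbitrarily close to one, it oscillates forever and becomes $B$-orthogonal to its target. Both phenomena occur in Canonical Correlation Analysis.

## 1 Introduction

Canonical Correlation Analysis (CCA) and linear discriminant analysis both lead to the equation $Av=\lambda Bv$, with $A$ symmetric and $B$ positive definite. In a stream one sees only unbiased samples $(A_t,B_t)$ and cannot afford to invert $B$. The Gen-Oja algorithm of Bhatia, Pacchiano, Flammarion, Bartlett and Jordan [1] therefore keeps two vectors. One, $w_t$, chases $B^{-1}Av_t$ with step size $\alpha_t$. The other, $v_t$, moves toward $w_t$ with step size $\beta_t$.

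The analysis in [1] takes $\beta_t/\alpha_t\to0$, so that the least-squares problem is solved before $v_t$ has moved. Yet the fixed points of the averaged iteration are exact eigenvectors at any ratio of step sizes. This suggests a question:

> *Does Gen-Oja need its two time scales, and does it matter which iterate is the fast one?*

**Main Result (informal).** Let $\beta_t=\varepsilon\alpha_t$. Gen-Oja converges to the principal eigenvector almost surely, at rate $1/n$, if the numbers $\varepsilon\lambda_i$ all lie far enough below the spectrum of $B$ or all lie a constant factor above it. If they lie well inside its range, Gen-Oja can fail with probability $0.99$, even with noiseless data and arbitrarily small steps.

**Notation.** The generalized eigenvalues are $\lambda_1\ge\dots\ge\lambda_d$, the gap is $\Delta_\lambda=\lambda_1-\lambda_2$, and $u_1$ is a principal eigenvector of Euclidean norm one. The extreme eigenvalues of $B$ are $\mu$ and $L$, and $\kappa_B=L/\mu$. We write $\|v\|_B^2=v^\top Bv$ and $\mathcal M=S^{d-1}\times\mathbb R^d$.

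## 2 Problem Statement

We observe i.i.d. pairs $(A_t,B_t)$ with means $(A,B)$, where $\lambda_1>\max\{\lambda_2,0\}$. An estimate $v$ of $u_1$ has error
$$\sin_B^2(u_1,v)=1-\frac{(u_1^\top Bv)^2}{\|u_1\|_B^2\|v\|_B^2}.$$
We want to know for which constant ratios $\varepsilon=\beta_t/\alpha_t$ this error tends to zero from a random start.

## 3 Related Work

**Streaming generalized eigenvectors.** The method of Gao et al. [2] solves inner least-squares problems and needs an estimate of $\lambda_1$. The closest single-time-scale result is that of Li and Jordan [3], for a different algorithm. Theirs uses two independent samples per step and attains the rate $\tilde O(1/n)$ from a warm start. Their global guarantee requires injected noise. Gemp et al. [4] also build their updates from products of independent estimates. We know of no earlier analysis of Gen-Oja at a fixed ratio.

**Time-scale separation.** The classical theory lets the ratio tend to zero [5]. That a small constant ratio can suffice is familiar, for example for local convergence of gradient descent-ascent [6]. Such arguments do not address large or intermediate ratios. When $B_t=I$, the formal limit $\varepsilon=\infty$ of Gen-Oja is the incremental PCA rule of Weng et al. [7].

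**Tools.** We use Benaïm's form of the ODE method [8]. The idea of avoiding saddles through the initialization alone, with varying steps or a fixed noise path, comes from [9, 10, 11]. We prove the version we need. Our Lyapunov function is a root of a quadratic, in the spirit of Duffin's functionals for overdamped systems [12]. The counterexample is built around the Toda oscillator of laser dynamics [13].

## 4 Gen-Oja with Proportional Step Sizes

**Algorithm 1** (Gen-Oja [1], with $\beta_t=\varepsilon\alpha_t$). For $t=1,2,\dots$,
$$w_t=w_{t-1}-\alpha_t(B_tw_{t-1}-A_tv_{t-1}),\qquad v_t=\frac{v_{t-1}+\beta_tw_t}{\|v_{t-1}+\beta_tw_t\|}.$$
The *standard initialization* draws $v_0$ and $w_0$ independently and uniformly from the unit sphere.

**Rescaling.** Two substitutions leave the sequence $v_t$ unchanged:
$$(A_t,w_t,\varepsilon)\mapsto(sA_t,sw_t,\varepsilon/s),\qquad (A_t,B_t,\varepsilon,\alpha_t)\mapsto(sA_t,sB_t,s\varepsilon,\alpha_t/s).\tag{1}$$
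By the first, we may take $\varepsilon=1$ in all proofs.

**The mean flow.** With $\varepsilon=1$ and time measured by $\sum_t\alpha_t$, the pair $x_t=(v_t,w_t)$ follows the flow $\varphi_\tau$ on $\mathcal M$ given by
$$\dot w=Av-Bw,\qquad \dot v=w-\rho v,\qquad \rho=v^\top w.\tag{2}$$
Its equilibria are the points $(u,\lambda u)$ with $Au=\lambda Bu$ and $\|u\|=1$.

## 5 Main Theorems

We keep the distributional assumptions of [1] and add one on the steps.

- **(A1)** $\mathbb E A_t=A$ is symmetric.
- **(A2)** $B_t\succeq0$ is symmetric and $\mathbb EB_t=B\succ0$.
- **(A3)** $\|A_t\|,\|B_t\|\le R$ almost surely.
- **(A4)** The steps are deterministic, with $0<\alpha_t<1/R$, $\sum\alpha_t=\infty$ and $\sum\alpha_t^2<\infty$.

Near the solution, every ratio works.

**Proposition 1.** For every $\varepsilon>0$, all eigenvalues of the mean flow linearized at the principal equilibrium have real part at most $-\nu$, where
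$$\nu=\min\Big\{\frac\mu2,\ \frac{\varepsilon\Delta_\lambda\,\mu}{\mu+\varepsilon\lambda_1}\Big\}.$$

**Theorem 1 (Convergence at both extremes).** Assume (A1)–(A4), and let $(v_0,w_0)$ be independent of the stream and have a density on $\mathcal M$. Suppose that
$$\textbf{(S)}\quad \varepsilon\max_i|\lambda_i|\le\frac{\mu}{10\sqrt{\kappa_B}}\qquad\text{or}\qquad\textbf{(F)}\quad \varepsilon\lambda_d\ge\frac94(L-\mu).$$
Then $v_n$ converges to $u_1$ or $-u_1$ almost surely. If $\alpha_t=c/(t+t_0)$ with $c>1/(2\nu)$, then $n\sin_B^2(u_1,v_n)$ is bounded in probability.

For example, $v_0$ may be uniform and $w_0$ an independent Gaussian vector.

**Theorem 2 (Failure in between).** There is a dimension $d$ with the following property. Let the initialization be the standard one, or have any density on $\mathcal M$, and let $\delta>0$. Then there are $A,B\succ0$ with $\lambda_1>\lambda_2$ such that, for every stream with these means satisfying (A1)–(A3), and all steps $\beta_t=\alpha_t$ satisfying (A4) with $\sum\alpha_t^2$ small enough,
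$$\mathbb P\big(x_n\text{ does not converge and }\sin_B^2(u_1,v_n)\to1\big)\ge1-\delta.$$

Theorem 1 applies to this same pair at all small and all large ratios. The set of ratios at which Gen-Oja converges globally is therefore not always an interval. The next result locates the bad ratios.

**Corollary 1.** There is an absolute constant $C$ such that, whenever $C\mu\le s\le L/C$, there is an instance in which $B$ has extreme eigenvalues $\mu,L$ and all $\varepsilon\lambda_i$ lie in $[s/2,2s]$, and on which the failure in Theorem 2 occurs from the standard initialization. Its probability stays bounded away from zero as $\sum\alpha_t^2\to0$.

**Sharpness.** Condition (F) is thus sharp up to a constant factor for every large $\kappa_B$. Condition (S) is sharp up to a factor $O(\sqrt{\kappa_B})$.

**Comparison with earlier guarantees.** Theorem 1 needs one sample per step, one time scale, no warm start and no injected noise. Its rate has no logarithmic factor, but unlike the bounds of [1, 3] it is asymptotic. Theorem 2 does not concern the schedule of [1], whose ratio tends to zero.

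## 6 Proof Sketch

**A hidden Rayleigh quotient.** For $\lambda\in\mathbb R$, define
$$E_\lambda(v,w)=\|w-\lambda v\|^2+v^\top(\lambda B-A)v.$$
Put $b=\|v\|_B^2$ and $p=w-\rho v$, so that $p\perp v$. Also put
$$S(y)=\|p+yv\|_B^2+(\rho-2y)\|p\|^2-y^3,\qquad D=\tfrac14b^2+v^\top Av-\rho b-\|p\|^2.$$

**Lemma 1.** Along (2), $\dot D+bD=2S(b/2)$. Where $D>0$, the larger root of $\lambda\mapsto E_\lambda$ is $\Lambda=\rho-b/2+\sqrt D$, and
$$\sqrt D\,\dot\Lambda=S\big(b/2-\sqrt D\big).$$

Under either (S) or (F), the quadratic terms of $S$ dominate its cubic terms on every bounded complete orbit. The single function $\Lambda$ then proves convergence in both regimes.

**A self-sustaining oscillation.** In the counterexample, one direction with a tiny eigenvalue of $B$ carries almost all the norm of $v$, so $\rho$ reacts slowly. A second direction grows while $\rho$ is low and then pushes $\rho$ up. Together they form an oscillator with sharp spikes.

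A further block of directions acts as a timer. Its contribution to the norm of $v$ is negligible until just after a spike, and is then large enough to restore the oscillator's energy. This keeps the time average of $\rho$ above $\lambda_1$. Since $\rho$ is the rate at which normalization shrinks $v$, the component along $u_1$ dies out.

## 7 Application to Canonical Correlation Analysis

For centered views $\mathsf x,\mathsf y$, the samples are
$$A_t=\begin{pmatrix}0&\mathsf x_t\mathsf y_t^\top\\ \mathsf y_t\mathsf x_t^\top&0\end{pmatrix},\qquad B_t=\begin{pmatrix}\mathsf x_t\mathsf x_t^\top&0\\0&\mathsf y_t\mathsf y_t^\top\end{pmatrix}.$$

**Theorem 3.**

(a) There is a bounded CCA problem with a simple top correlation on which Gen-Oja with $\beta_t=\alpha_t$ fails in the sense of Corollary 1.

(b) Suppose that $\|\mathsf x\|^2,\|\mathsf y\|^2\le R$, that $B\succ0$, and that the top two canonical correlations differ by $\Delta>0$. Run Gen-Oja on $(A_t+2B_t,B_t)$ with any $\varepsilon\ge9R/4$, an initialization with a density, and steps satisfying (A4) with $3R$ in place of $R$. Then it converges almost surely to the top canonical direction. If $\alpha_t=c/(t+t_0)$ with $c>2/(\mu\Delta)$, its error is $O_{\mathbb P}(1/n)$.

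In (b), choosing a safe ratio requires only a bound on the data. It is obtained by making the Oja iterate the fast one.

## 8 Conclusion

Gen-Oja does not need separated time scales, and either iterate may be the faster. It can fail when $\varepsilon\lambda_1$ lies within the range of the spectrum of $B$, although its solution is locally stable there. Our example is extremely ill-conditioned, and we make no claim about how often this failure occurs in practice. We leave open whether the factor $\sqrt{\kappa_B}$ in (S) is necessary, as well as a finite-sample form of Theorem 1.

## References

[1] K. Bhatia, A. Pacchiano, N. Flammarion, P. L. Bartlett, M. I. Jordan. Gen-Oja: A two-time-scale approach for streaming CCA. arXiv:1811.08393.

[2] C. Gao, D. Garber, N. Srebro, J. Wang, W. Wang. Stochastic canonical correlation analysis. *JMLR* 20, 2019.

[3] C. J. Li, M. I. Jordan. Nonconvex stochastic scaled-gradient descent and generalized eigenvector problems. arXiv:2112.14738.

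[4] I. Gemp, C. Chen, B. McWilliams. The symmetric generalized eigenvalue problem as a Nash equilibrium. arXiv:2206.04993.

[5] V. S. Borkar. Stochastic approximation with two time scales. *Systems & Control Letters* 29, 1997.

[6] T. Fiez, L. J. Ratliff. Local convergence analysis of gradient descent ascent with finite timescale separation. *ICLR*, 2021.

[7] J. Weng, Y. Zhang, W.-S. Hwang. Candid covariance-free incremental principal component analysis. *IEEE TPAMI* 25, 2003.

[8] M. Benaïm. Dynamics of stochastic approximation algorithms. *Séminaire de Probabilités XXXIII*, 1999.

[9] I. Panageas, G. Piliouras, X. Wang. First-order methods almost always avoid saddle points: the case of vanishing step-sizes. arXiv:1906.07772.

[10] A.-A. Muşat, N. Boumal. A non-autonomous center-stable set theorem for saddle avoidance in optimization. arXiv:2603.02782.

[11] J. Qiu, B. Ma, A. Milzarek, J. Zhang. Stochastic saddle avoidance beyond unit excitation and smoothness: a pathwise Lyapunov–Perron framework. arXiv:2608.03001.

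[12] R. J. Duffin. A minimax theory for overdamped networks. *J. Rational Mech. Anal.* 4, 1955.

[13] G. L. Oppo, A. Politi. Toda potential in laser equations. *Z. Phys. B* 59, 1985.

## Appendix A: Tracking the Mean Flow

Let $\Phi_{s,t}$ be the random map taking $x_s$ to $x_t$, and set
$$e_s=\sup_{t>s}\Big(\alpha_t+\Big\|\sum_{s<i\le t}\alpha_i(A_i-A)\Big\|+\Big\|\sum_{s<i\le t}\alpha_i(B_i-B)\Big\|\Big).$$
The sums are $L^2$-bounded martingales, so $e_s\to0$ almost surely. By Doob's inequality, $\sup_se_s\to0$ in probability as $\sum\alpha_t^2\to0$.

**Lemma 2.** For compact $\mathcal K\subset\mathcal M$ and $T>0$, there is $C$ such that
$$\|\Phi_{s,t}-\varphi_\tau\|_{C^1(\mathcal K)}\le Ce_s\quad\text{whenever }\ \tau=\sum_{s<i\le t}\alpha_i\le T\ \text{ and }\ e_s\le1/C.$$
If $e_s\to0$, the iterates are bounded.

*Proof.* Over such a window, $\|w_i\|$ grows by at most $RT$. Let $f$ be the vector field (2), and let $Z_i(v,w)=(0,(A_i-A)v-(B_i-B)w)$. One step has the form
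$$x_i=x_{i-1}+\alpha_if(x_{i-1})+\alpha_iZ_ix_{i-1}+O(\alpha_i^2),$$
where the remainder is $O(\alpha_i^2)$ in $C^1$. The path has total variation $O(1)$, so summation by parts bounds the partial sums of $\alpha_iZ_ix_{i-1}$ by $O(e_s)$. Gronwall's inequality gives the $C^0$ estimate. Tangent vectors obey the differentiated recursion, to which the same argument applies.

For boundedness, take windows with $\tau\in[1,2]$. Then $w_t$ differs from $\prod_i(I-\alpha_iB_i)w_s$ by at most $2R$ in norm. The same argument shows that the product is $e^{-\tau B}+O(e_s)$, whose norm is eventually at most $e^{-\mu/2}$. ∎

## Appendix B: Proofs of Lemma 1 and Proposition 1

*Proof of Lemma 1.* Fix $\lambda$, and put $y=\rho-\lambda$, $K=\lambda B-A$ and $q=w-\lambda v=p+yv$. Then $\dot v=q-yv$ and $\dot q=-Kv-Bq-\lambda p$. Since $v^\top Kv=E_\lambda-\|q\|^2$ and $\|q\|^2=\|p\|^2+y^2$,
$$\dot E_\lambda=-2\|q\|_B^2-2\lambda\|p\|^2-2y\,v^\top Kv=-2S(y)-2yE_\lambda.\tag{3}$$
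Expanding the definition gives $E_\lambda=(y-b/2)^2-D$. Thus $-D=\min_\lambda E_\lambda$, attained at $y=b/2$, and evaluating (3) there gives the first identity. At $\lambda=\Lambda$ we have $E_\lambda=0$ and $\partial_\lambda E_\lambda=2\sqrt D$, so implicit differentiation gives the second. ∎

At an equilibrium $(u,\lambda u)$, put $P=I-uu^\top$ and $\delta q=\delta w-\lambda\,\delta v$, where $\delta v\perp u$. The linearization of (2) is
$$\dot{\delta v}=P\,\delta q,\qquad \dot{\delta q}=-K\,\delta v-(B+\lambda P)\,\delta q,\qquad\text{with }KP=K.\tag{4}$$

*Proof of Proposition 1.* Take $\lambda=\lambda_1$, so that $K\succeq0$ has kernel $\mathbb Ru_1$. Let $s$ be an eigenvalue of (4). Its eigenvector has $\delta q\ne0$, since otherwise $K\delta v=0$ and $\delta v=0$. Also $s\neq0$: otherwise $\delta q$ is parallel to $u_1$, and multiplying the second equation by $u_1^\top$ gives $\delta q=0$.

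Eliminating $\delta v$ gives
$$\big(s^2I+s(B+\lambda_1P)+K\big)\delta q=0.$$
Multiplying by $\delta q^*$ gives $s^2+a_1s+a_0=0$ with $a_1\ge\mu$ and $a_0\ge0$. So a nonreal $s$ has real part at most $-\mu/2$, and a real $s$ is negative.

If $-\mu<s<0$, then $-s$ is a positive generalized eigenvalue of the pair $(K,\,B+\lambda_1P+sI)$. The second matrix is positive definite and at most $(1+\lambda_1/\mu)B$. The Courant–Fischer theorem gives $-s\ge\Delta_\lambda/(1+\lambda_1/\mu)$. Now undo the rescaling (1). ∎

## Appendix C: Proof of Theorem 1

For fixed samples, the $w$-step is a diffeomorphism of $\mathcal M$. The $v$-step is defined and is a local diffeomorphism off the null set $\{1+\alpha_tv^\top w=0\}$. Hence preimages of null sets are null, and the algorithm is almost surely well defined.

### C.1 Limit points are eigenvectors

By Lemma 2, the interpolated iterates are almost surely a bounded asymptotic pseudotrajectory of (2). Their limit set $\mathcal L$ is therefore compact, connected, invariant and internally chain transitive [8, Theorem 5.7].

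We use the following consequence of [8, Proposition 6.4]. Suppose a continuous function on such a set increases strictly along nonconstant orbits and takes finitely many values at equilibria. Then the set consists of equilibria, and the function is constant on it.

We check these hypotheses for $\Lambda$. Orbits in $\mathcal L$ are bounded and defined for all real times. Along them, a smooth function $f$ of the state that satisfies $\dot f\ge a(\tau)(f_0-f)$, with $a\ge\mu$, obeys $f\ge f_0$.

**Case (S).** Let $\bar\lambda=\max|\lambda_i|$. Then
$$\tfrac{d}{d\tau}\|w\|^2\le2\bar\lambda\sqrt L\,\|w\|_B-2\|w\|_B^2\le\bar\lambda^2L-\mu\|w\|^2,$$
so $\|w\|\le\bar\lambda\sqrt{\kappa_B}\le\mu/10$ on $\mathcal L$. It follows that $|D-b^2/4|\le0.21\mu b$. Hence $D>0$, and $y=b/2-\sqrt D$ satisfies $|y|\le0.42\mu$. Therefore
$$S(y)\ge(\mu+\rho-2y)\|p\|^2+(\mu-y)y^2\ge0.06\,\mu\,(\|p\|^2+y^2).$$

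**Case (F).** Put $B'=B-\mu I$, $L'=L-\mu$ and $b'=b-\mu$. Since $\|B'v\|^2\le L'b$,
$$\dot\rho=\|p\|^2-p^\top B'v+v^\top Av-\rho b\ge b\,(\lambda_d-L'/4-\rho).$$
So $\rho\ge2L'$ on $\mathcal L$, and $(\rho-b')\|p\|^2\ge\|p\|_{B'}^2$. We also have $\|p+yv\|_{B'}^2+\|p\|_{B'}^2\ge b'y^2/2$. For every $y\le b/2$, these give
$$\begin{aligned}S(y)&=\|p+yv\|_{B'}^2+(\rho-b')\|p\|^2+(b-2y)\|p\|^2+(\mu-y)y^2\\&\ge(b-2y)\|p\|^2+\tfrac12\mu y^2.\end{aligned}$$
Lemma 1 now gives $\dot D\ge b(\mu^2/4-D)$, so $D\ge\mu^2/4$ on $\mathcal L$.

In both cases $\Lambda$ is defined on $\mathcal L$, and $\dot\Lambda>0$ unless $w=\Lambda v$. If $\Lambda$ is constant on an arc, then $\dot v=p=0$ and $w=\Lambda v$ there, so the arc is an equilibrium. Finally, $\Lambda(u,\lambda u)=\lambda$. We conclude that, for a single eigenvalue $\lambda$,
$$\mathcal L\subset\mathcal S_\lambda=\mathcal N_\lambda\cap\mathcal M,\qquad \mathcal N_\lambda=\{(u,\lambda u):Au=\lambda Bu\}.$$

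### C.2 Lower eigenvectors are avoided

Fix an eigenvalue $\lambda<\lambda_1$ and a stream with $e_s\to0$. View $E=E_\lambda$ as a quadratic form on $\mathbb R^{2d}$. Its kernel is $\mathcal N_\lambda$.

For $x=(u,\lambda u)\in\mathcal S_\lambda$, let $J$ be the time-one map of (4). For $\xi\in T_x\mathcal M$, let $\xi^\perp$ be its component orthogonal to $T_x\mathcal S_\lambda$. Along (4),
$$\dot E=-2\,\delta q^\top(B+\lambda P)\delta q,$$
and $B+\lambda P\succ0$ under (S) or (F). If $\delta q$ vanishes on an interval, then $K\delta v=0$. So the form $E(\xi)-E(J\xi)$ is nonnegative with kernel $T_x\mathcal S_\lambda$, which $J$ fixes pointwise. By compactness, uniformly in $x$,
$$E(\xi)-E(J\xi)\ge c_0\|\xi^\perp\|^2,\quad |E(\xi)|\le C\|\xi^\perp\|^2,\quad \|J\xi\|^2\le\|\xi\|^2+C\|\xi^\perp\|\|\xi\|.$$

Set $\Psi(\xi)=-E(\xi)-\theta\|\xi\|^2$. If $\Psi(\xi)\ge0$, then $\|\xi\|\le\sqrt{C/\theta}\,\|\xi^\perp\|$. For small $\theta>0$ there is therefore $c_1>0$ such that
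$$\Psi(\xi)\ge0\implies\Psi(J\xi)\ge\Psi(\xi)+2c_1\|\xi\|^2.$$
For small $\theta$, the form $\Psi$ is also positive at the tangent vector $(Pu_1,\lambda Pu_1)$, where $-E=(\lambda_1-\lambda)\|u_1\|_B^2$.

Cut the iteration into blocks whose total step sizes tend to one. By Lemma 2, the block maps $\Phi_k$ tend to $\varphi_1$ in $C^1$ on compact sets. By compactness there is $r>0$ with the following property. For large $k$, if $x,x'$ are within $r$ of each other and of $\mathcal S_\lambda$, then
$$\Psi(x'-x)\ge0\implies\Psi(\Phi_kx'-\Phi_kx)\ge\Psi(x'-x)+c_1\|x'-x\|^2.\tag{5}$$

Let $\mathcal Z_k$ be the set of points whose orbit from block $k$ onward stays within $r'\ll r$ of $\mathcal S_\lambda$. Suppose that $x,x'\in\mathcal Z_k$ are within $r$ of each other and $\Psi(x'-x)>0$. By (5), $\Psi$ grows geometrically along their difference until that difference has norm above $r$. At that time $|E|>\theta r^2$. But the difference is within $2r'$ of $\mathcal N_\lambda$, so $|E|\le Cr'^2$, a contradiction.

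Thus, near each of its points, $\mathcal Z_k$ misses an open cone. It has no Lebesgue density points and so is null. The initial points with $\mathcal L\subset\mathcal S_\lambda$ lie in countably many preimages of the sets $\mathcal Z_k$. By Fubini's theorem, $\mathcal L\subset\mathcal S_{\lambda_1}$ almost surely. This set has two points and $\mathcal L$ is connected, so the iterates converge.

### C.3 The rate

Choose $\nu'<\nu$ with $2c\nu'>1$. By Proposition 1, in a chart around either principal equilibrium there is a positive definite quadratic form $\mathcal V$ with $\dot{\mathcal V}\le-2\nu'\mathcal V$ on a neighborhood. On that neighborhood, for large $t$,
$$\mathbb E[\mathcal V(x_t)\mid x_0,\dots,x_{t-1}]\le(1-2\nu'\alpha_t)\mathcal V(x_{t-1})+C\alpha_t^2.$$
For fixed large $s$, the expectation of $\mathcal V(x_n)$ on the event that $x_s,\dots,x_n$ all lie in the neighborhood is therefore $O(1/n)$. The probability of staying in one of the two neighborhoods from time $s$ onward tends to one as $s\to\infty$. Since $\sin_B^2\le C\mathcal V$ there, the theorem follows. ∎

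## Appendix D: An Oscillator That Restores Its Energy

In this appendix and the next, $t$ is a continuous time and primes denote $d/dt$.

Let $m$ be a large integer and $V=m^2$. For $j=1,\dots,m+1$, define
$$\sigma=e^{-V^2/2},\qquad \chi^2=m^{2m}e^{6m/5-3V^2/4},\qquad \gamma_j=\frac{\chi\,e^{-j^2/2}}{\sqrt{2\pi}},\qquad \Gamma=\operatorname{diag}(j),$$
$$\ell_j=(-1)^{j-1}\binom m{j-1}e^{j(V-1/(2m))},\qquad H=e^{-V^2/4}(\ell\ell^\top+I).$$
Since $\|\ell\|=e^{O(mV)}$, we have $\|H\|\le e^{-V^2/5}$. For $X,g\in\mathbb R$ and $z\in\mathbb R^{m+1}$, consider
$$\begin{gathered}X'=-1+g+\gamma^\top z,\qquad g'=\sigma-Yg,\qquad z'=\gamma-\Gamma z-Y(I-H)z,\\ Y=X+h,\qquad h=\tfrac12z^\top Hz,\end{gathered}\tag{6}$$
together with the box
$$|g|\le\sigma e^{V^2/8},\qquad \|z\|\le\chi e^{V^2/8}.\tag{7}$$

**Lemma 3.** For large $m$, every solution starting in (7) with $X=V/2$ returns, after time $2V+o(1)$, to the interior of (7) with $X=V/2$ and $X'<0$. Over this loop, $\int Y\,dt\ge m/12$.

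*Proof.* Asymptotic notation refers to $m\to\infty$, uniformly over initial data. Start the clock at $t=-V/2$ and set
$$\Theta(t)=\frac{V^2}8-\int_{-V/2}^tY,\qquad g=\sigma e^\Theta G,\qquad z=\chi e^\Theta\zeta.$$
Initially $|G|,\|\zeta\|\le1$, and
$$G'=e^{-\Theta},\qquad \zeta'=e^{-\Theta}\gamma/\chi-\Gamma\zeta+YH\zeta.$$
Moreover
$$h=e^{2\Theta-V^2}F,\qquad F=\tfrac12m^{2m}e^{6m/5}\big((\ell^\top\zeta)^2+\|\zeta\|^2\big).$$
The energy $\mathcal E=X^2/2+g-\Theta$ satisfies exactly
$$\mathcal E'=h(1-g)+X\gamma^\top z+\sigma.\tag{8}$$

We work up to the first time at which one of the following bounds fails:
$$t\le2V,\qquad |Y|\le e^V,\qquad \Theta\ge-1,\qquad \Theta\ge V^2/10\ \text{ if }t\ge V/2.$$
The estimates below improve each bound strictly, so none fails during the loop. Under these bounds $\|\zeta\|\le2$, because $\|\gamma/\chi\|\le1/4$. Hence $|\gamma^\top z|\le e^{-V^2/5}e^{\Theta-V^2/2}$.

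**Step 1: setting the timer.** On $|t|\le V/2$, while $|\Theta-t^2/2|\le1$, we have $|G|\le8$ and $|g|,|\gamma^\top z|,h\le e^{-V^2/4}$. Integration gives $X=-t+O(e^{-V})$ and $\Theta=t^2/2+O(e^{-V})$ on the whole interval.

After this interval, $e^{-\Theta}\le e^{-V^2/10}$. The term $YH\zeta$ is always $O(e^{-V^2/6})$, whereas $e^{-jt}\ge e^{-O(mV)}$. Variation of constants and the identity $\int e^{jr-r^2/2}dr=\sqrt{2\pi}\,e^{j^2/2}$ therefore give, for $t\ge V/2$,
$$G(t)=G(V/2)+o(1)\in[1,4],\qquad \zeta_j(t)=e^{-jt}\big(1+O(e^{-V/2})\big).$$

Write $t=V+s/m$ and $a=e^{-(s+1/2)/m}$. The binomial theorem gives
$$\ell^\top\zeta=a(1-a)^m+O(e^{-V/2})\,a(1+a)^m.$$
Since $|1-a|\le\max\{1,a\}\,|s+\frac12|/m$, it follows that
$$F\le e^{6m/5+3|s|}\big(|s+\tfrac12|^{2m}+e^{-V/2}\big).$$
Now $|s+\frac12|\le e^{2|s|/3}$ for all $s$, and $|s+\frac12|\le\frac12e^{2|s|/3}$ for $s\le0$. Also $\log4-6/5>1/6$. These facts give the two upper bounds below. The lower bound follows from $1-a\ge1-e^{-1/m}$ on its range.
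$$\begin{aligned}F&\le e^{-m/6+1.4m|s|}&&\text{for }s\le m^{-1/4},\\ F&\le e^{1.3m+1.4m|s|}&&\text{for all }s,\\ F&\ge e^{6m/5-O(1)}&&\text{for }\tfrac12\le s\le\tfrac12+\tfrac1m.\end{aligned}\tag{9}$$

**Step 2: the approach.** Let $t_1=V-m^{-3/2}$. On $[V/2,t_1]$ we have $V^2-t^2\ge1.5m|s|\ge1.5\sqrt m$. While $|\Theta-t^2/2|\le1$, this and (9) give $g=O(e^{-3\sqrt m/4})$ and $h=O(e^{-m/6})$. Thus $X+t$ and $\Theta-t^2/2$ are $O(e^{-\sqrt m/2})$ throughout. In particular,
$$g(t_1)=e^{-\sqrt m+O(1)},\qquad \mathcal E(t_1)=o(1).$$

**Step 3: the spike.** Continue while $t\le V+m^{-5/4}$, $g\ge g(t_1)$ and $|\mathcal E|\le1$. Since $\Theta=V^2/2+\log(g/G)$,
$$X^2/2+g-\log g=V^2/2+O(1).$$
So $g\le V^2$ and $|X|\le2V$. By (9), $h\le g^2F\le V^4e^{-m/7}$. Equation (8) then keeps $\mathcal E=o(1)$.

If $g\le V^2/4$, then $|X|\ge2V/3$ and $(\log g)'=-X+o(1)$. If $g\ge V^2/4$, then $X'\ge V^2/5$. Hence $g$ rises to $V^2/4$ in time $O(\sqrt m/V)$ and stays above that level for time $O(1/V)$. It then falls back to $g(t_1)$ in time $O(\sqrt m/V)$, with $X>0$.

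This happens at a time $t_2=V+O(m^{-3/2})$. There $\Theta(t_2)=\Theta(t_1)+o(1)$, so $\mathcal E=o(1)$ gives $X(t_2)=V+O(m^{-3/2})$.

**Step 4: the delayed push.** Put $\Omega(t)=\int_{t_2}^th$, and continue while $X\ge V/2$ and $\Omega\le m$. Now $\Theta$ decreases, so $g=O(e^{-\sqrt m})$. Equations (6) and (8) give
$$X=V-s/m+O(m^{-3/2}),\qquad \Theta=X^2/2-\Omega+o(1)\ge V^2/9.$$
Consequently
$$(e^{2\Omega})'=(2+o(1))\,e^{X^2-V^2}F,$$
where
$$X^2-V^2=-2ms+s^2/m^2+O(\sqrt m)\le-1.5m|s|+O(\sqrt m).$$
The second bound in (9) gives $(e^{2\Omega})'\le e^{1.4m}$. Thus $\Omega\le0.8m$ and $h\le e^{1.4m}$, and the solution reaches $X=V/2$, with $X'<0$, at a time $t_3=3V/2+o(1)$.

Integrating over $s\in[\frac12,\frac12+\frac1m]$ with the third bound in (9) gives $e^{2\Omega(t_3)}\ge e^{m/5-O(\sqrt m)}$. Hence $\Theta(t_3)\le V^2/8-m/12$, which is the claim about $\int Y$. As $G\le4$ and $\|\zeta\|\le2$, the endpoint lies in the interior of (7). ∎

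## Appendix E: Proof of Theorem 2

Fix $m$ large. The remaining constants are chosen in the order $\omega,r,X_0,Q_0,\eta,M$.

### E.1 The matrices

For small $\omega>0$, set
$$\hat H=\operatorname{diag}(H,\omega,\tfrac12),\qquad \hat\Gamma=\operatorname{diag}(\Gamma,0,-\sigma),\qquad \hat\gamma=(\gamma,\sqrt\sigma,0),$$
$$\bar B=\hat H^{-1}-I\succeq I,\qquad \bar K=\hat H^{-1/2}\hat\Gamma\hat H^{-1/2},\qquad k=\hat H^{-1/2}\hat\gamma.$$
In dimension $d=m+4$, for small $\eta>0$, define
$$B=\begin{pmatrix}\eta\omega&0\\0&\bar B\end{pmatrix},\qquad A=B-\begin{pmatrix}\eta^2&-\eta^{3/2}k^\top\\-\eta^{3/2}k&\eta\bar K\end{pmatrix}.$$
Then $B^{-1/2}AB^{-1/2}=I+O(\eta)$, so $A\succ0$.

The last basis vector is a generalized eigenvector with eigenvalue $1+2\sigma\eta$. To see that it is the unique principal direction, evaluate the form $(1+2\sigma\eta)B-A$ at $(a/\eta,\ \eta^{-1/2}\hat H^{1/2}\hat z)$. The result is
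$$(1+2\sigma\omega)a^2-2a\,\hat\gamma^\top\hat z+\hat z^\top\big(\hat\Gamma+2\sigma(I-\hat H)\big)\hat z.$$
This does not involve the last coordinate. It is positive definite in the others, because its Schur complement is at least $1-\|\gamma\|^2-1/(2-2\omega)>0$.

### E.2 A trapping set

Split $v=(v^\circ,\bar v)$ and $w=(w^\circ,\bar w)$ according to the blocks. On $\{v^\circ>0\}$, use coordinates $(X,\xi,Q)$ given by
$$\bar v=\sqrt\eta\,\xi,\qquad w^\circ=1+\eta X,\qquad \bar w=\bar v+\eta^{3/2}Q.$$
Then $v^\circ=\sqrt{1-\eta\|\xi\|^2}$ and $\rho=1+\eta Y$, where $Y=X+\frac12\|\xi\|^2+O(\eta)$ on compact sets. In the time $t=\eta\tau$, the flow (2) is exactly
$$\begin{aligned}X'&=-v^\circ+k^\top\xi-\omega\big(X+(1-v^\circ)/\eta\big),\\ \xi'&=Q-Y\xi,\\ \eta Q'&=v^\circ k-\bar K\xi+Y\xi-\hat H^{-1}Q.\end{aligned}\tag{10}$$
The last equation contracts $Q$ at rate at least $1/\eta$. Let $Q_*=\hat H(k-\bar K\xi+Y\xi)$, with $Y$ evaluated at $\eta=0$. Variation of constants gives $Q=Q_*+O(\eta+e^{-t/\eta})$ on compact sets. By Gronwall's inequality, $(X,\xi)$ converges as $\eta\to0$ to the solution of the reduced system with $Q=Q_*$, uniformly along bounded families of finite arcs.

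Write $\xi=\hat H^{1/2}\hat z$ and $\hat z=(z,g/\sqrt\sigma,z_*)$. The reduced system is
$$\begin{gathered}X'=-1-\omega Y+g+\gamma^\top z,\qquad g'=\sigma-(1-\omega)Yg,\qquad z_*'=(\sigma-Y/2)z_*,\\ z'=\gamma-\Gamma z-Y(I-H)z,\qquad Y=X+h+\frac{\omega g^2}{2\sigma}+\frac{z_*^2}4.\end{gathered}\tag{11}$$

Let $\mathcal B$ be the box defined by (7) and $|z_*|\le\omega$. While $X\ge V/2$, solutions of (11) cannot leave $\mathcal B$, and they satisfy $Y\ge V/2$ and $X'\le-1/2$. They therefore reach $X=V/2$ inside $\mathcal B$.

From there, they converge uniformly to solutions of (6) as $\omega\to0$. Fix $\omega$ small and apply Lemma 3, stopping just before the loop ends. Every solution starting in $\mathcal B$ with $X\ge V/2$ then has a later time at which
$$V/2<X<V,\qquad \hat z\in\operatorname{int}\mathcal B,\qquad \int(Y-2\sigma)\,dt\ge3.\tag{12}$$
The strict bound on $z_*$ follows from the integral inequality.

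For $X_0\ge V$, and $Q_0$ larger than the maximum of $\|Q_*\|$ on $[V/2,X_0]\times\mathcal B$, put
$$U=\{V/2\le X\le X_0,\ \hat z\in\mathcal B,\ \|Q\|\le Q_0\}.$$
Let $(v_*,w_*)$ be the last coordinates of $(v,w)$. Given $\rho$, they solve the linear system
$$\dot w_*=\lambda_1v_*-w_*,\qquad \dot v_*=w_*-\rho v_*.\tag{13}$$

**Lemma 4.** For small $\eta$, the set $U$ contains no equilibrium, and every orbit of (2) starting in $U$ reaches $\operatorname{int}U$ at some positive time. The arc can be chosen so that $\rho>3/4$ along it and the solution operator of (13) has norm below $1/2$ for the norm $(w_*^2+\lambda_1v_*^2)^{1/2}$.

*Proof.* On $U$ we have $X'<0$. The return and the bound on $\rho$ follow from (12), compactness, and the convergence of (10) to (11). In the coordinates $(w_*,\sqrt{\lambda_1}v_*)$, system (13) has the symmetric matrix
$$\begin{pmatrix}-1&\sqrt{\lambda_1}\\ \sqrt{\lambda_1}&-\rho\end{pmatrix},$$
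whose top eigenvalue is $\eta(\sigma-Y/2)+O(\eta^2)$. By (12), the solution operator has norm at most $e^{-3/2+o(1)}$. ∎

### E.3 Random starts reach the trap

**Lemma 5.** The constants $X_0,Q_0,\eta$ can be chosen so that the following holds. If $w_0^\circ\ne0$ and $v_0\ne-w_0/\|w_0\|$, then the orbit of $(v_0,Mw_0)$ meets $U\cup(-U)$ for all sufficiently large $M$.

*Proof.* The flow is odd, so assume $w_0^\circ>0$. Let $\bar A=\bar B-\eta\bar K$ and $N=\|\bar w\|^2+\|\bar v\|_{\bar A}^2$. Direct differentiation gives
$$\dot N=-2\|\bar w-\bar v\|_{\bar A}^2-2(\rho-1)\|\bar v\|_{\bar A}^2-2\eta\,\bar w^\top\bar K\bar w+2\eta^{3/2}v^\circ k^\top\bar w.$$
For $\rho\ge1$, with constants depending only on $m$ and $\omega$, this implies
$$\dot N\le-\big(c_0\min\{\rho-1,1\}-C\eta\big)N+C\eta^{3/2}\sqrt N.\tag{14}$$

Choose $r$ small enough that $N\le\eta r^2$ implies $\hat z\in\mathcal B$. Consider
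$$W=\{v^\circ>0,\ N\le\eta r^2,\ X\ge X_0\}.$$
For $X_0$ large and then $\eta$ small, we have $\rho\ge1+\eta X_0/2$ on $W$, and (14) gives $\dot N<0$ where $N=\eta r^2$. Also $X'\le-1/2$ on $W$ by (10). So an orbit in $W$ stays there until $X=X_0$.

Suppose this orbit starts with $X\ge2X_0$. Its passage from $2X_0$ to $X_0$ lasts a $t$-time bounded below independently of $\eta$. During that passage, $\xi$ and $Y=(\rho-1)/\eta$ are bounded independently of $\eta$, and initially $\|Q\|=O(1/\eta)$. The last equation of (10) then bounds $Q$ at the end by a constant independent of $\eta$. If $Q_0$ exceeds this constant, the orbit meets $U$.

It remains to reach $W$ with $X\ge2X_0$. In the time $M\tau$, as $M\to\infty$, the vector $v$ follows the equation $dv/d(M\tau)=w_0-(v^\top w_0)v$, whose solution tends to $w_0/\|w_0\|$. So $\rho>2$ at some time $\tau=O(1/M)$.

Up to time $\tau_M=(6/c_0)\log M$, for small $\eta$ and large $M$,
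$$w^\circ(\tau)\ge Mw_0^\circ e^{-\eta\omega\tau}-\|A\|\tau\ge\sqrt M.$$
Hence $\dot\rho=\|w\|^2-\rho^2+v^\top Av-v^\top Bw$ is positive whenever $\rho=2$, and $\rho$ stays above $2$. By (14), $\dot N\le-c_0N/2+C\eta^3$. Therefore $N(\tau_M)\le O(1/M)+C\eta^3\le\eta r^2$. At this time $\rho\ge2$ forces $v^\circ>0$, and $X\ge2X_0$ for large $M$. ∎

### E.4 The stochastic iteration

The hypotheses of Lemma 5 hold almost surely for the allowed initializations. By Lemmas 4 and 5, we can choose $M$ and a compact set of initial points, of probability at least $1-\delta/2$, from which the orbit of $(v_0,Mw_0)$ meets $\operatorname{int}U$ or $-\operatorname{int}U$.

By compactness, these hitting times and the return times in Lemma 4 can be chosen from a finite set. The endpoints can also be kept a fixed distance inside $U$ or $-U$.

If $\sum\alpha_i^2$ is small, then $\sup_se_s$ is small with probability at least $1-\delta/2$. On this event, Lemma 2 shows that the iterates enter $U$ or $-U$ and return to it forever, at bounded intervals of flow time. They cannot converge, since a limit would be an equilibrium in that set.

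At successive returns, the norm of $(v_*,w_*)$ is at least halved, up to an additive error $O(e_s)$ that tends to zero almost surely. So this norm tends to zero along the returns. By (13) and Lemma 2, it does so between them as well. Since $u_1^\top Bv=\pm v_*$, we obtain $\sin_B^2(u_1,v_n)\to1$.

Finally, by (1), this run is equivalent to Gen-Oja with ratio one on the pair $(A/M^2,B/M)$, started at $(v_0,w_0)$. ∎

## Appendix F: Proofs of Corollary 1 and Theorem 3

Add to the pair of Section E.1 a decoupled block $(\tilde A,\tilde B)$ with $\tilde B\succ0$ and either $\tilde A\prec0$ or $\tilde A=\tilde B/2$. On the new coordinates, put $\tilde N=\|\tilde w\|^2+\|\tilde v\|_{|\tilde A|}^2$. In the two cases, its derivative along (2) is, respectively,
$$-2\|\tilde w\|_{\tilde B}^2-2\rho\|\tilde v\|_{|\tilde A|}^2\qquad\text{and}\qquad-2\|\tilde w-\tilde v/2\|_{\tilde B}^2-(\rho-\tfrac12)\|\tilde v\|_{\tilde B}^2.$$
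Both are negative definite when $\rho>3/4$.

Let $\tilde U$ consist of the points with $\tilde N\le\tilde r$ whose old coordinates lie in $U$ after renormalizing $v$. By continuity and compactness, Lemma 4 holds for $\tilde U$ when $\tilde r$ is small. The pairs $(v_0,w_0)$ of unit vectors for which the orbit of $(v_0,Mw_0)$ meets $\operatorname{int}\tilde U$ form an open set. It is nonempty by Lemma 5, so it has positive probability under the standard initialization. The argument of Section E.4 now gives failure with probability bounded away from zero.

**Corollary 1.** The matrix $B$ of Section E.1 is fixed, so its spectrum lies in $[1/C,C]$ for an absolute constant $C$. Add the block $\tilde B=\operatorname{diag}(\mu/s,L/s)$, $\tilde A=\tilde B/2$. All generalized eigenvalues then lie in $[1/2,2]$. The first substitution in (1) removes $M$ from the initialization without changing the products $\varepsilon\lambda_i$. The second multiplies these products and the spectrum of $B$ by $s$. ∎

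**Theorem 3(a).** Let $(A^\sharp,B^\sharp)=(A/M^2,B/M)$. For large $M$ we have $0\prec A^\sharp\prec B^\sharp$, so
$$\Sigma=\begin{pmatrix}B^\sharp&A^\sharp\\A^\sharp&B^\sharp\end{pmatrix}\succ0.$$
Take $(\mathsf x,\mathsf y)$ to be $\Sigma^{1/2}$ times a vector of independent random signs. The resulting CCA pair is orthogonally equivalent to $(A^\sharp,B^\sharp)\oplus(-A^\sharp,B^\sharp)$. The algorithm and the standard initialization are invariant under orthogonal changes of basis, so the case $\tilde A\prec0$ applies. ∎

**Theorem 3(b).** Adding $2B_t$ preserves the eigenvectors and moves the eigenvalues from $[-1,1]$ to $[1,3]$. Since $L\le R$, condition (F) holds. Since $\varepsilon\ge\mu$ and $\Delta\le1$, we have $\nu\ge\mu\Delta/4$. Theorem 1 gives both claims. ∎
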